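\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}

\title{Scheduled Relaxation Jacobi method with evolving sources:\\ the worst-case number of sweeps per time step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many simulations solve an elliptic equation at every time step. Started from the previous solution, the Scheduled Relaxation Jacobi (SRJ) method spends roughly $N$ sweeps per step on a grid with $N$ zones per dimension. We determine how far the reuse of earlier work can reduce this cost. We consider self-adjoint systems with spectrum in a given positive interval, Euclidean residuals, exact arithmetic, and all methods built from products with the operator and linear combinations. The worst-case number of products is governed by the volumes spanned by the sources. A determinant argument gives a lower bound that allows adaptive coefficients, unlimited memory and knowledge of the future. Chebyshev cycles combined with a projection attain it online, up to constant factors in the cost and the tolerance. For a time step $1/N$, a tolerance $N^{-2}$ and the spectral interval of the Laplacian, the optimal average number of sweeps per step is of order $N\log N$ for Lipschitz dependence on time, $N^{2/k}$ for $k\ge2$ bounded derivatives, and $\log^2N$ for analytic dependence. In the first and last cases we find the exact leading constant. These lower bounds hold for the seven-point Laplacian on an infinite slab. On a cubic grid we prove the order $N^{2/k}$ for online methods whose coefficients are fixed in advance.
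\end{abstract}

\end{frontmatter}

\section{Introduction}

Elliptic equations often appear as constraints in an evolution problem. The gravitational potential of a fluid, for instance, must be updated whenever the density is. The relevant measure of an elliptic solver is then its average cost over a long sequence of related problems.

The Scheduled Relaxation Jacobi (SRJ) method of Yang and Mittal \cite{YM14} accelerates the Jacobi iteration by cycling through a list of weights. Adsuara et al.\ \cite[ACCA16 henceforth]{ACCA16} computed schemes with up to 15 different weights. They tested them in what they call a \emph{realistic calculation}. There, the Courant--Friedrichs--Lewy (CFL) condition limits the change of the source between steps to $O(1/N)$, the initial guess has an error of that size, and the tolerance is proportional to $N^{-2}$. The number of iterations they measure grows about linearly with $N$. For a single system the room for improvement is known. The Chebyshev weights of Young \cite{Young} give the best cycle of each length \cite{ACCMA17}, and their rate is optimal in order among methods that use only matrix-vector products \cite{Nem}.

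These facts do not limit the cost of a sequence, because a product computed at one step can be used at all later ones. This is exploited by projection onto earlier solutions \cite{Fischer}, by recycling Krylov spaces \cite{Parks} and by extrapolation \cite{ACW}. The quality of the resulting initial guesses for analytic data is studied in \cite{GKR}. The closest lower bounds that we know come from online optimization. Madden et al.\ \cite{MBD} bound the tracking error of methods that evaluate one gradient per step, when the first differences of the minimizer are bounded. Van Scoy and Bianchin \cite{VSB} bound the convergence rate of minimal-order linear algorithms when the time variation follows a model of finite order. We are not aware of a lower bound for general sequences that lets the method distribute and combine its products freely.

In this paper we prove such a bound, together with a nearly matching online upper bound. Let $g$ be the Chebyshev rate per sweep, and let $E(\eps)$ be the logarithm of the largest volume spanned by a subset of the sources, in units of the tolerance $\eps$. If $g\le0.3$, the optimal number $T$ of sweeps satisfies
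\begin{equation}
E(e^g\eps)\;\le\; gT\;\le\;\frac{\ell+1}{\ell-1}\,E(e^{-\ell}\eps)\qquad\text{for every }\ell\ge2 .
\label{eq:main}
\end{equation}
Here $T$ refers to the worst case over self-adjoint operators with spectrum in the given interval and over sources with the given Gram matrix. It follows that, in this worst case, nothing is gained to leading order over a warm-started Chebyshev cycle if only the CFL bound on the source is known. If the source is analytic in time, the cost per step drops from order $N\log N$ to order $\log^2N$, and no further.

Sect.~\ref{sec:model} fixes the class of methods. The two halves of Eq.~\eqref{eq:main} are proved in Sect.~\ref{sec:cost}. In Sect.~\ref{sec:results} we obtain an integral formula for sources of prescribed smoothness, and study methods with fixed coefficients. Sect.~\ref{sec:examples} applies the results to the scaling of ACCA16, and Sect.~\ref{sec:conclusions} discusses their limits.

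\section{SRJ schemes for a sequence of sources}
\label{sec:model}

After division by the diagonal, the discrete problems read
\begin{equation}
Au_i=f_i,\qquad i=1,\dots,n .
\end{equation}
We assume that $A$ is self-adjoint on a real Hilbert space of grid functions, with spectrum in $[\kappa_m,\kappa_M]$, where $0<\kappa_m<\kappa_M$. From now on $u_i$ denotes the computed approximation and $r_i=f_i-Au_i$ its residual. The goal is $\|r_i\|\le\eps$ for every $i$. We use the Hilbert norm, whereas ACCA16 monitor the maximum norm.

An SRJ cycle applies the steps $u\leftarrow u+\omega_j(f-Au)$, $j=1,\dots,M$, and multiplies the residual by $\prod_j(I-\omega_jA)$. Define $g>0$ by
\begin{equation}
\cosh g=\frac{\kappa_M+\kappa_m}{\kappa_M-\kappa_m}.
\end{equation}
We assume throughout that $g\le0.3$, which holds if $\kappa_M/\kappa_m\ge46$. When the $1/\omega_j$ are the Chebyshev nodes of the interval, the norm of the residual is multiplied by at most \cite{Young,ACCMA17}
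\begin{equation}
1/\cosh(Mg)\le2e^{-Mg}.
\label{eq:cheb}
\end{equation}
If the initial residual is known, this \emph{Chebyshev cycle} takes $M$ products with $A$, including the one that gives the final residual.

We call each product with $A$ a \emph{sweep}, and we count nothing else. A \emph{run with $T$ sweeps} consists of vectors $v_1,\dots,v_T$ and outputs $u_1,\dots,u_n$ such that
\begin{equation}
v_t\in V_{t-1},\qquad u_i\in V_T,\qquad V_t:=\operatorname{span}\{f_1,\dots,f_n,Av_1,\dots,Av_t\}.
\label{eq:run}
\end{equation}
The coefficients of the linear combinations may depend in any way on $A$ and on the sources. This covers SRJ schemes with any number of levels, conjugate gradients, block methods, and any extrapolation, projection or recycling based on previously computed vectors. A method is \emph{online} if it delivers $u_i$ before it has any access to later sources. It is \emph{scheduled} if its coefficients and the timing of its sweeps do not depend on the sources.

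Our model problem is the seven-point Laplacian between two parallel plates. Let $A_N$ act on $\ell^2(\{1,\dots,N-1\}\times\mathbb Z^2)$ by subtracting from each value the mean of its six neighbours, with zero values on the plates. A sine transform and a Fourier transform turn $A_N$ into multiplication by
\begin{equation}
\kappa(l,\theta)=1-\tfrac13\left(\cos\frac{\pi l}{N}+\cos\theta_1+\cos\theta_2\right),\qquad 1\le l\le N-1 .
\label{eq:symbol}
\end{equation}
Every band contains $\kappa=1$, so the spectrum is a full interval, with
\begin{equation}
\kappa_m=\tfrac23\sin^2\frac{\pi}{2N},\qquad\kappa_M=2-\kappa_m,\qquad g=\frac{\pi}{\sqrt3\,N}\left(1+O(N^{-2})\right).
\label{eq:slab}
\end{equation}
This $\kappa_m$ is the value that ACCA16 use in three dimensions.

Finally, the Gram matrix of the sources is $G=(\langle f_i,f_j\rangle)$. For $S\subset\{1,\dots,n\}$ let $G_S$ be the corresponding principal submatrix, and put $\Vol(f_S)=(\det G_S)^{1/2}$, with $\Vol(f_\emptyset)=1$. The quantity in Eq.~\eqref{eq:main} is
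\begin{equation}
E(\eps):=\max_{S}\,\log\frac{\Vol(f_S)}{\eps^{|S|}} .
\end{equation}

\section{Finding the optimal cost}
\label{sec:cost}

\subsection{Convergence analysis and lower bound}

The idea is that the determinant of a system of residuals is the amplification factor of a single SRJ cycle with complex weights. We first need a spectral measure on which no weight performs better than the rate $g$. This property of the arcsine law is classical; see \cite{AP} for its use with step sizes.

\begin{lemma}
\label{lem:nu}
There is a probability measure $\nu$ with a density on $[\kappa_m,\kappa_M]$ such that
\begin{equation}
\int\log|1-\omega\kappa|\,d\nu(\kappa)\ge-g\qquad\text{for all }\omega\in\mathbb C .
\label{eq:nu}
\end{equation}
There is also a self-adjoint operator $A_*$ with spectrum $[\kappa_m,\kappa_M]$ which admits, for every $n$, vectors $\phi_1,\dots,\phi_n$ with
\begin{equation}
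\langle p(A_*)\phi_i,\phi_j\rangle=\delta_{ij}\int p\,d\nu\qquad\text{for all real polynomials }p .
\label{eq:phi}
\end{equation}
For the interval of Eq.~\eqref{eq:slab} one can take $A_*=A_N$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $\kappa$ when $1/\kappa=\beta(\cosh g+\cos\varphi)$, where $\beta=(\kappa_m^{-1}-\kappa_M^{-1})/2$ and $\varphi$ is uniform on $(0,\pi)$. Then
\[
|1-\omega\kappa|=\frac{|z+\cos\varphi|}{\cosh g+\cos\varphi},\qquad z=\cosh g-\omega/\beta .
\]
Write $z=(w+w^{-1})/2$ with $|w|\ge1$. Since $z+\cos\varphi=\frac w2(1+e^{\mathrm i\varphi}/w)(1+e^{-\mathrm i\varphi}/w)$, the mean of $\log|z+\cos\varphi|$ is $\log(|w|/2)$. The denominator corresponds to $w=e^g$. Hence the integral in Eq.~\eqref{eq:nu} equals $\log|w|-g\ge-g$.

For a general interval, let $A_*$ be multiplication by $\kappa$ on $L^2(\nu;\ell^2)$, and let the $\phi_j$ be constant orthonormal vectors.

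For $A_N$ we use Eq.~\eqref{eq:symbol}. Up to a null set, the torus of the variable $\theta$ is the union of the square $|\theta_1|+|\theta_2|<\pi$ and its translate by $(\pi,\pi)$. Along every ray from the centre of either square to its boundary, $\cos\theta_1+\cos\theta_2$ goes from $2$ or $-2$ to $0$ with non-vanishing derivative. Let $Y_j$ be the set of all $(l,\theta)$ for which the polar angle of $\theta$, about the centre of its square, lies in $[(j-1)\pi/n,j\pi/n)$ modulo $\pi$. The image under $\kappa$ of the Plancherel measure on $Y_j$ then has a density $w_j$, which is positive almost everywhere on $[\kappa_m,\kappa_M]$. Let $\phi_j$ have the transform
\[
\mathbf 1_{Y_j}\,\bigl(\nu'(\kappa)/w_j(\kappa)\bigr)^{1/2},
\]
where $\nu'$ is the density of $\nu$. This function is real and even in $\theta$, so $\phi_j$ is real. The $Y_j$ are disjoint, and Eq.~\eqref{eq:phi} follows.
\end{proof}

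\begin{theorem}
\label{thm:lower}
Let $A=A_*$, and let $G$ be any positive semidefinite $n\times n$ matrix. There are sources with Gram matrix $G$ such that, in every run with $T$ sweeps, the Gram matrix $\widetilde G$ of the residuals satisfies
\begin{equation}
\det(Q^{\top}\widetilde GQ)\ge e^{-2g(T+s)}\det(Q^{\top}GQ)
\label{eq:volume}
\end{equation}
for all $s\ge1$ and all real $n\times s$ matrices $Q$. In particular, a run that meets the tolerance $\eps$ has
\begin{equation}
gT\ge E(e^g\eps).
\label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:phi}, the map $(p_1,\dots,p_n)\mapsto\sum_jp_j(A)\phi_j$ is an isometry on the polynomials in $L^2(\nu;\mathbb R^n)$, and it turns multiplication by $\kappa$ into $A$. We work in this representation, and take as sources constant vectors with Gram matrix $G$. All the vectors of a run are then polynomials.

Put $f'_j=\sum_iQ_{ij}f_i$, and define $u'_j$ and $r'_j=f'_j-\kappa u'_j$ in the same way. We may assume that $f'_1,\dots,f'_s$ are independent, since otherwise the right side of Eq.~\eqref{eq:volume} vanishes. Let $\Pi$ be an $s\times n$ matrix whose rows are an orthonormal basis of their span. Let $F$ and $R(\kappa)$ be the $s\times s$ matrices with columns $\Pi f'_j$ and $\Pi r'_j(\kappa)$. Then
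\begin{equation}
(\det F)^2=\det(Q^{\top}GQ),\qquad Q^{\top}\widetilde GQ\succeq\int R^{\top}R\,d\nu .
\label{eq:FR}
\end{equation}

Set $v_{T+j}=u'_j$, and let $X(\kappa)$ be the matrix with columns $\Pi v_1,\dots,\Pi v_{T+s}$. By Eq.~\eqref{eq:run}, each $v_t$ is a constant vector plus a combination of the $\kappa v_{t'}$ with $t'<t$. Thus $X=B+\kappa XU$, with $B$ constant and $U$ constant and strictly upper triangular. If $Z$ selects the last $s$ columns, we get $R=F-\kappa B(I-\kappa U)^{-1}Z$. As in the realization theory of linear systems, $\det(I-\kappa U)=1$ and the Schur complement formula give
\[
\det R(\kappa)=\det\begin{pmatrix}I-\kappa U&Z\\ \kappa B&F\end{pmatrix}.
\]
The first $T+s$ columns are affine in $\kappa$ and the others are constant. So $\det R$ has degree at most $T+s$. Since $R(0)=F$, we can write
\[
\det R(\kappa)=\det F\,\prod_{j=1}^{T+s}(1-\omega_j\kappa),\qquad\omega_j\in\mathbb C .
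\]
Eq.~\eqref{eq:FR}, the concavity of $\log\det$ and Eq.~\eqref{eq:nu} now yield
\[
\log\det(Q^{\top}\widetilde GQ)\ge2\int\log|\det R|\,d\nu\ge2\log|\det F|-2g(T+s),
\]
which is Eq.~\eqref{eq:volume}.

If $Q$ selects the indices in $S$, Hadamard's inequality gives
\begin{equation}
\prod_{i\in S}\|r_i\|\ge e^{-g(T+|S|)}\Vol(f_S).
\label{eq:hadamard}
\end{equation}
Bounding the left side by $\eps^{|S|}$ and maximizing over $S$ proves Eq.~\eqref{eq:lower}.
\end{proof}

For orthonormal sources, Eq.~\eqref{eq:lower} gives $T\ge n\,(g^{-1}\log(1/\eps)-1)$. Separate Chebyshev cycles take $n\lceil g^{-1}\log(2/\eps)\rceil$ sweeps. In the worst case, therefore, sharing products among unrelated systems saves almost nothing at small tolerances.

The theorem has two simple extensions.

\begin{enumerate}
\item \emph{Finite grids.} For given $G$ and $\eps$, Eq.~\eqref{eq:lower} also holds on every sufficiently wide finite box cut from the slab. Suppose that $E(e^g\eps)>0$, and let $T_0$ be the largest integer smaller than $E(e^g\eps)/g$. By Eq.~\eqref{eq:hadamard} there is $\eta>0$ such that every run with at most $T_0$ sweeps leaves a residual of norm at least $(1+\eta)\eps$. The residuals are polynomials of degree at most $T_0+1$, and these form a finite-dimensional space. We can thus replace the $\phi_j$ by nearby orthonormal vectors of finite support, changing all norms on that space by a factor smaller than $1+\eta$. Supports grow by one zone per product, so distant lateral walls are never reached.

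\item \emph{Arbitrary test vectors.} Consider a deterministic algorithm on $\ell^2$ that knows $A$ only through its interval and through products, but may multiply and output any vectors. The bounds then hold for some operator with spectrum in the interval, by the usual resisting oracle \cite{Nem,CDHS}. Indeed, we build an isometry $\Phi$ into the space of $A_*\oplus\kappa_mI$, with an infinite-dimensional second summand. We start by mapping the sources to those of the theorem. The component of a query or output that is orthogonal to the current domain of $\Phi$ is mapped to a new direction in the second summand. A query $x$ is answered by $\Phi^{-1}(A_*\oplus\kappa_mI)\Phi x$, extending $\Phi$ by a new direction if necessary. At the end we extend $\Phi$ to a unitary map. The components in the first summand form a run, and discarding the others only decreases $\widetilde G$.
\end{enumerate}

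\subsection{An online scheme}

The scheme below combines Fischer's projection \cite{Fischer} with two thresholds. No sweep is made while the projection meets the tolerance $\eps$. When it fails, the system is solved to the smaller tolerance $\delta=e^{-\ell}\eps$, where $\ell\ge2$ is a parameter.

We store a list of pairs $(x_j,y_j)$ with $y_j=Ax_j$, which is initially empty. Each source $f_i$ is treated as follows.
\begin{enumerate}
\item Compute the orthogonal projection $\sum_jc_jy_j$ of $f_i$ onto the span of the $y_j$. Put $u=\sum_jc_jx_j$ and $r=f_i-\sum_jc_jy_j$.
\item If $\|r\|\le\eps$, output $u_i=u$.
\item Otherwise apply to $u$ a Chebyshev cycle of length $\lceil g^{-1}\log(2\|r\|/\delta)\rceil$. Output the result $u_i$, and append $(u_i,Au_i)$ to the list.
\end{enumerate}
The analysis compares two estimates of a volume, an idea familiar from greedy reduced bases \cite{DPW}.

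\begin{theorem}
\label{thm:upper}
For every self-adjoint $A$ with spectrum in $[\kappa_m,\kappa_M]$ and every sequence of sources, the scheme meets the tolerance $\eps$. It stores at most $E(\delta)/(\ell-1)$ pairs, and its number of sweeps satisfies
\begin{equation}
gT\le\frac{\ell+1}{\ell-1}\,E(\delta).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that cycles are applied at the steps $i_1<\dots<i_J$. Write the norm of the residual before the $j$th cycle as $\delta e^{h_j}$, so that $h_j>\ell$. Put $h=\sum_jh_j\ge\ell J$. By Eq.~\eqref{eq:cheb}, $y_j=f_{i_j}-r_{i_j}$ with $\|r_{i_j}\|\le\delta$. In particular the tolerance is met.

The distance from $y_j$ to the span of $y_1,\dots,y_{j-1}$ is at least $\delta e^{h_j}-\delta\ge(1-e^{-2})\,\delta e^{h_j}$. Hence
\[
\|y_1\wedge\dots\wedge y_J\|\ge(1-e^{-2})^J\delta^Je^{h}.
\]
On the other hand, inserting $y_j=f_{i_j}-r_{i_j}$ expands the exterior product into $2^J$ terms. Each term has norm at most $\Vol(f_S)\,\delta^{J-|S|}\le\delta^Je^{E(\delta)}$, for some set $S$. Since $2/(1-e^{-2})<e$, we obtain
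\[
h\le E(\delta)+J .
\]
Together with $h\ge\ell J$, this gives $J\le E(\delta)/(\ell-1)$. The $j$th cycle has length at most $(h_j+\log2+g)/g\le(h_j+1)/g$. Therefore $gT\le h+J\le E(\delta)+2J$, and the result follows.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove Eq.~\eqref{eq:main}. The scheme needs no information about the sources in advance.

\section{Results}
\label{sec:results}

\subsection{Sources of prescribed smoothness}

Let $\Delta f_i=f_{i+1}-f_i$. Fix numbers $b_j\in(0,\infty]$ with $\eps<b_0<\infty$ and $b_j^{1/j}\to\infty$, and consider the sequences with
\begin{equation}
\|\Delta^jf_i\|\le b_j\qquad(i\ge1,\ j\ge0).
\label{eq:class}
\end{equation}
The samples $f_i=f(i\,\Delta t)$ of a function with $\|f^{(j)}\|\le b_j/(\Delta t)^j$ belong to this class. Let $T_n$ be the least number of sweeps within which an online method can meet the tolerance at the first $n$ steps, for all such sequences and all operators with spectrum in the interval. The optimal cost per step is
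\[
m:=\limsup_{n\to\infty}T_n/n .
\]

The largest amplitude that Eq.~\eqref{eq:class} allows at the frequency $\theta\in(0,\pi]$ is
\begin{equation}
W(\theta):=\min_{j\ge0}\frac{b_j}{(2\sin(\theta/2))^{j}},\qquad W(0):=b_0 .
\end{equation}
Only finitely many indices compete in the minimum, so $W$ is positive, continuous and non-increasing. Define
\begin{equation}
\Omega:=\max\{\theta\in[0,\pi]:W(\theta)\ge\eps\},\qquad H:=\frac1\pi\int_0^\Omega\log\frac{W(\theta)}{\eps}\,d\theta .
\end{equation}
The integral has the form of Kolmogorov's formula for the $\eps$-entropy of a stationary Gaussian process \cite{Kol}. To relate it to $E$ we need an estimate of volumes. Let $W_k$ be defined like $W$, with the minimum restricted to $j\le k$.

\begin{lemma}
\label{lem:entropy}
For all $k\ge0$ and $\delta>0$,
\[
\limsup_{n\to\infty}\ \sup_f\frac{E(\delta)}{n}\le\frac1{2\pi}\int_0^\pi\log\left(1+(k+2)\frac{W_k(\theta)^2}{\delta^2}\right)d\theta ,
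\]
where the supremum is over the first $n$ terms of the sequences satisfying Eq.~\eqref{eq:class}.
\end{lemma}

\begin{proof}
Let $K$ be the symmetric circulant $n\times n$ matrix with eigenvalue $W_k(|\theta|)^2$ at each frequency $\theta\in(2\pi/n)\mathbb Z\cap(-\pi,\pi]$. If $\Delta_c$ is the cyclic difference matrix, a comparison of eigenvalues gives
\[
K^{-1}\preceq\sum_{j\le k}b_j^{-2}(\Delta_c^j)^{\top}\Delta_c^j ,
\]
where the terms with $b_j=\infty$ are omitted. At most $j$ cyclic differences of order $j$ wrap around the end of the sequence, and these have norm at most $2^jb_0$. Hence $\tr(K^{-1}G)\le(k+1)n+O(1)$. For large $n$ this is at most $(k+2)n$, uniformly over the class.

Let $|S|=s\ge1$. For every $x\in\mathbb R^n$ we have $x_S^{\top}K_S^{-1}x_S\le x^{\top}K^{-1}x$. Indeed, the right side is the maximum of $2y^{\top}x-y^{\top}Ky$ over all $y$, and the left side is the maximum over $y$ supported in $S$. Thus $\tr(K_S^{-1}G_S)\le(k+2)n$. The inequality of the arithmetic and geometric means, applied to the eigenvalues of $K_S^{-1}G_S$, gives
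\[
\det(G_S/\delta^2)\le\det(\lambda K_S)\le\det(I+\lambda K_S),\qquad\lambda:=\frac{(k+2)n}{s\,\delta^2}.
\]
The last determinant equals $\det(I+\lambda K^{1/2}P_SK^{1/2})$, where $P_S$ is the coordinate projection. It does not change when $S$ is shifted cyclically, and the mean of $P_S$ over the $n$ shifts is $(s/n)I$. By the concavity of $\log\det$,
\[
\log\det(G_S/\delta^2)\le\log\det\left(I+\frac{\lambda s}{n}K\right)=\sum_\theta\log\left(1+(k+2)\frac{W_k(|\theta|)^2}{\delta^2}\right).
\]
The right side is therefore an upper bound for $2E(\delta)$. Dividing by $2n$ and letting $n\to\infty$ completes the proof.
\end{proof}

\begin{theorem}
\label{thm:class}
Let $k$ be an index that attains the minimum in $W(\Omega)$. There is an absolute constant $C$ such that
\begin{equation}
H-\frac{g\,\Omega}{\pi}\;\le\;g\,m\;\le\;H+C\left(\sqrt{H\Omega}+\Omega\log(k+2)\right).
\label{eq:rate}
\end{equation}
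The lower bound holds for the single operator $A_*$, and also for methods that are not online.
\end{theorem}

\begin{proof}
We start with the lower bound. For large $n$, let $\theta_l=2\pi l/n$, $l=1,\dots,s/2$, be the grid frequencies in $(0,\Omega)$. With orthonormal vectors $e_l,e'_l$, put
\begin{equation}
f_i=\sqrt{2/s}\,\sum_lW(\theta_l)\left(\cos(i\theta_l)\,e_l+\sin(i\theta_l)\,e'_l\right).
\label{eq:hard}
\end{equation}
This sequence has period $n$, and
\[
\|\Delta^jf_i\|^2=\frac2s\sum_lW(\theta_l)^2\left(2\sin(\theta_l/2)\right)^{2j}\le b_j^2 .
\]
We replace it by the isometric copy given by Theorem~\ref{thm:lower}. Let $Q$ have the $s$ orthonormal columns $\sqrt{2/n}\,(\cos i\theta_l)_i$ and $\sqrt{2/n}\,(\sin i\theta_l)_i$. Then $Q^{\top}GQ$ is diagonal, and each entry $nW(\theta_l)^2/s$ occurs twice. If the tolerance is met, then $\tr(Q^{\top}\widetilde GQ)\le n\eps^2$, and so $\det(Q^{\top}\widetilde GQ)\le(n\eps^2/s)^s$. Eq.~\eqref{eq:volume} gives
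\[
g(T+s)\ge2\sum_l\log\frac{W(\theta_l)}{\eps}.
\]
After division by $n$, the right side tends to $H$ and $s/n$ tends to $\Omega/\pi$.

For the upper bound we use Theorem~\ref{thm:upper} with $\ell=2+\sqrt{H/\Omega}$. Put $\Lambda=e^\ell\sqrt{k+2}$, so that the integrand of Lemma~\ref{lem:entropy} is $\log(1+\Lambda^2W_k^2/\eps^2)$. On $[0,\Omega]$ we have $W_k=W\ge\eps$, because no index $j>k$ improves on $k$ at a frequency below $\Omega$. There the integrand is at most $2\log(W/\eps)+\log(2\Lambda^2)$.

If $\Omega<\pi$, we must also estimate the remaining frequencies. In this case $W(\Omega)=\eps$ and $k\ge1$, and for all $\theta\in(0,\pi]$,
\[
\frac{W_k(\theta)}{\eps}\le\left(\frac{\sin(\Omega/2)}{\sin(\theta/2)}\right)^k\le\left(\frac{\pi\Omega}{2\theta}\right)^k .
\]
Integrating the logarithm over $(0,\Omega)$ gives $H\le k\Omega$. Thus $\ell\le2+\sqrt k$ and $\Lambda^{1/k}\le\sqrt3\,e^3$. Put $\theta_*=\pi\Omega\Lambda^{1/k}/2=O(\Omega)$. The integrand is at most $\log(2\Lambda^2)$ for $\Omega\le\theta\le\theta_*$. For $\theta\ge\theta_*$ it is at most $(\theta_*/\theta)^{2k}$, whose integral is at most $\theta_*$.

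In both cases the bound of Lemma~\ref{lem:entropy} is at most $H+C'\Omega\,(\ell+\log(k+2))$, with $C'$ absolute. Theorem~\ref{thm:upper} multiplies this by $1+2/(\ell-1)\le3$. Since $H/(\ell-1)\le\sqrt{H\Omega}$ and $\Omega\ell=2\Omega+\sqrt{H\Omega}$, we obtain Eq.~\eqref{eq:rate}.
\end{proof}

In particular, $m=(1+o(1))H/g$ whenever $H/(\Omega\log(k+2))\to\infty$.

\subsection{Schemes with fixed coefficients}

The projection needs inner products, which the SRJ method avoids. We therefore also consider scheduled methods. The first two parts of the next theorem quantify the standard use of polynomial extrapolation \cite{ACW}. The third is a lower bound on a cubic grid.

\begin{theorem}
\label{thm:fixed}
Let $k\ge1$ and $b_k<\infty$ in Eq.~\eqref{eq:class}.
\begin{enumerate}
\item[(i)] After a start-up phase, a scheduled online method meets the tolerance with $\lceil g^{-1}\log(2^{k+1}-2+2b_k/\eps)\rceil$ sweeps per step.
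\item[(ii)] If $q\ge1$ is an integer with $b_kq^k\le\eps/2$, the same holds with $\lceil g^{-1}(k+2)\log2\rceil$ sweeps every $q$ steps.
\item[(iii)] Let $A$ be the standard Dirichlet Laplacian, divided by its diagonal, on a cube with $N\ge2$ zones per side in any dimension. Suppose that $b_0\ge2\eps$ and $b_j=\infty$ for $j\ne0,k$. Then every scheduled online method that meets the tolerance makes at least $N/(2\pi)-1$ sweeps in any $\lceil(c_k\eps/b_k)^{1/k}\rceil$ consecutive steps, where $c_k$ depends only on $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call every $q$th step a node, with $q=1$ in (i). We keep the residual at the nodes at most $\delta$, where $\delta=\eps$ in (i) and $\delta=2^{-k-1}\eps$ in (ii). Until $k$ nodes are available, each system is solved to this accuracy from a zero initial guess. Afterwards we extrapolate the approximations at the last $k$ nodes by a polynomial of degree $k-1$, up to and including the next node.

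A divided difference of order $k$ at integer points is a convex combination of the values $\Delta^kf_i/k!$ (the refinement formula, see \cite{deBoor}). Hence the same extrapolation, applied to the sources, has an error of at most $(b_k/k!)\,q\cdot2q\cdots kq=b_kq^k$. The moduli of the Lagrange coefficients increase beyond the last node, and they equal $\binom k1,\dots,\binom kk$ at the next one. The residual of the extrapolated vector is therefore at most
\[
b_kq^k+(2^k-1)\,\delta .
\]
In (ii) this is at most $\eps$, so no sweep is needed between nodes. In both cases, a Chebyshev cycle of the stated length restores the bound $\delta$ at the next node, by Eq.~\eqref{eq:cheb}.

For (iii), fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $c_k=2\max|\psi^{(k)}|$ and $q=\lceil(c_k\eps/b_k)^{1/k}\rceil$. For any $i_0\ge0$ and any unit vector $\phi$, the sources $f_i=2\eps\,\psi((i-i_0)/q)\,\phi$ belong to the class. All the vectors formed up to step $i_0$ vanish. If $T$ sweeps are made in the next $q$ steps, then $r_{i_0+q}=2\eps\,p(A)\phi$, where $p$ does not depend on $\phi$, $p(0)=1$ and $\deg p\le T+1$. So $|p|\le1/2$ at every eigenvalue.

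The eigenvalues include $1-\cos(\pi l/N)$ for $l=1,\dots,N-1$, which belong to the modes with the same wave number in all directions. Let $\mu\ge1$ be the maximum modulus of the trigonometric polynomial $p(1-\cos\theta)$. Every $\theta\in[0,\pi]$ is within $\pi/N$ of one of the points $\pi l/N$. Bernstein's inequality then gives $\mu\le1/2+\mu\,\pi(T+1)/N$, and hence $T+1\ge N/(2\pi)$.
\end{proof}

\section{Examples}
\label{sec:examples}

We now adopt the scaling of the realistic calculation of ACCA16. We take the interval of Eq.~\eqref{eq:slab}, with
\[
\Delta t=1/N,\qquad\eps=N^{-2},\qquad b_0=1,\qquad N\to\infty .
\]
The $b_j$ that are not specified are infinite. Table~\ref{tab:cost} collects the results derived below.

\begin{table}[h]
\caption{Optimal worst-case number of sweeps per time step. The lower bounds hold for the slab Laplacian $A_N$.}
\label{tab:cost}
\begin{center}
\renewcommand{\arraystretch}{1.4}
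\begin{tabular}{lll}
\hline
Dependence on time & Bounds & $m$\\
\hline
Lipschitz & $b_1=1/N$ & $\frac{\sqrt3}{\pi}N\log N+O(N)$\\
$k\ge2$ derivatives, $k$ fixed & $b_k=N^{-k}$ & $\Theta(N^{2/k})$\\
Analytic, $\tau>0$ fixed & $b_j=j!\,(\tau N)^{-j}$ for all $j$ & $\left(\frac{2\sqrt3}{\pi^2\tau}+o(1)\right)\log^2N$\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Sources limited only by the CFL condition}

Here $\Omega=\pi$. We have $\int_0^\pi\log(2\sin(\theta/2))\,d\theta=0$ and $2\sin(\theta/2)\ge2\theta/\pi$, so
\[
H=\log\frac{b_1}{\eps}-\frac1\pi\int_0^\pi\log^+\frac{b_1}{2\sin(\theta/2)}\,d\theta\ \ge\ \log N-\frac1{2N}.
\]
Theorems~\ref{thm:class} and~\ref{thm:fixed}(i) give
\[
\log N-\frac1{2N}-g\;\le\;g\,m\;\le\;\log(2N+2)+g .
\]
The upper bound comes from one Chebyshev cycle started at the previous solution. Thus the initial guess of ACCA16, used with the weights of \cite{ACCMA17}, is optimal up to a factor $1+O(1/\log N)$.

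\subsection{Sources with $k$ bounded derivatives}

Now $2\sin(\Omega/2)=N^{2/k-1}$. For $k=2$ we have $\Omega=\pi/3$, and $H$ tends to a positive constant. For $k\ge3$ we have $\Omega\sim N^{2/k-1}$ and
\[
H\sim\frac k\pi\int_0^\Omega\log\frac\Omega\theta\,d\theta=\frac{k\Omega}{\pi}.
\]
In both cases Theorem~\ref{thm:class} gives $m=\Theta(N^{2/k})$. For $k\ge3$ it gives more precisely
\[
1-o(1)\;\le\;\frac{\pi^2\,m}{\sqrt3\,k\,N^{2/k}}\;\le\;1+O(k^{-1/2})+o(1).
\]
By Theorem~\ref{thm:fixed}, the order $N^{2/k}$ is also attained by a scheduled online method, and it is optimal among such methods on the cubic grid.

\subsection{Analytic sources}

By Cauchy's estimates, the last row of Table~\ref{tab:cost} includes every source that is analytic and bounded by $1$ in the strip $|\operatorname{Im}t|<\tau$. Put $x=2\tau N\sin(\theta/2)$ and $L=\log(1/\eps)=2\log N$. The minimum in $W=\min_jj!/x^j$ is attained at $j=\lfloor x\rfloor$, and Stirling's formula gives $\log W=-x+O(\log(2+x))$. Consequently
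\[
\Omega\sim\frac{L}{\tau N},\qquad k\sim L,\qquad H\sim\frac{L^2}{2\pi\tau N}.
\]
The error terms in Eq.~\eqref{eq:rate} are $O(H/\sqrt L)$, and so
\[
m\sim\frac Hg\sim\frac{2\sqrt3}{\pi^2\tau}\log^2N .
\]

A scheduled method comes close to this value. In Theorem~\ref{thm:fixed}(ii) take $k=\lceil\log N\rceil$ and $q=\lfloor(\eps/(2b_k))^{1/k}\rfloor\sim\tau N/(ek)$. The resulting cost exceeds the optimum by a factor that tends to $(\pi e\log2)/2<3$.

The lower bounds in Table~\ref{tab:cost} do not depend on our use of differences in place of derivatives. If $2\sin(\theta/2)$ is replaced by $\theta$ in $W$, Eq.~\eqref{eq:hard} consists of samples of a trigonometric polynomial with $\|f^{(j)}\|\le b_j/(\Delta t)^j$. This change does not affect any entry of the table.

\section{Conclusions and future work}
\label{sec:conclusions}

We have shown that, in the worst case, one sweep reduces the logarithm of a volume of residuals by at most the Chebyshev rate, however the sweeps are shared among the systems. A simple online scheme nearly reaches this limit. For the realistic calculation of ACCA16, any gain at leading order over a warm-started Chebyshev cycle must use more than the CFL bound and the spectral interval. Smoothness in time is enough: for analytic sources the optimal average cost is a known multiple of $\log^2N$ sweeps per step.

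The results have several limits. The lower bounds concern methods built from the fine-grid operator and linear combinations, so they do not constrain multigrid, spectral or direct solvers. Theorem~\ref{thm:lower} needs a domain that is wide enough for the given sequence. Some such condition is necessary, since on a fixed grid a method with unlimited memory needs no more sweeps once it has applied $A$ to a basis of the space that it works in. The upper bounds are averages over time, and they assume exact arithmetic. In a coupled simulation, the errors of the solver may also reduce the smoothness of later sources. We have made no numerical experiments.

Three questions remain open: the optimal cost of adaptive methods on a fixed cubic grid over a finite time, the exact constant for a fixed number $k\ge2$ of derivatives, and whether a scheduled method can attain the optimal constant for analytic sources.

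\end{document}
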